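\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\Reals{{\mathbb R}}
\def\Exp{{\mathbf E}}
\def\eps{\varepsilon}
\def\trn{{\mathsf T}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\sF{{\mathsf F}}
\def\sG{{\mathsf G}}

\begin{document}

\title{Limits of Jet Matching for Recurrent Neural Net\\ Models of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many neurons and how many samples a continuous-time $\tanh$ recurrent net needs in order to reproduce the first $k$ output derivatives of an unknown nonlinear system. These quantities govern the approximation and estimation errors in the risk bound of \citet{HRS}. For inputs that start from zero, we show that the least width at which every smooth system can be matched is $\exp((\pi/\sqrt6+o(1))\sqrt k)$. The approximation error cannot decrease beyond this width, and we construct examples in which it stays near its trivial value at all widths with a smaller exponent. We also show that the jets of $n$-neuron nets have pseudo-dimension of exact order $n^2\log k$ when $\log n\le k^{1/2-\eta}$, and that the pseudo-dimension saturates at $\exp((\pi\sqrt{2/3}+o(1))\sqrt k)$. In the first range, the factor $k(n^6+n^3\log k)\log N$ in the estimation error for $N$ samples can be replaced by $n^2\log k$, and by nothing of smaller order. The upper bounds on the width and on the estimation error extend, with small losses, to arbitrary bounded inputs.
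\end{abstract}

\section{Introduction}

We study the limits of learning a nonlinear input/output (i/o) map with a continuous-time recurrent neural net by matching \textit{jets}. In this approach one fits the first $k$ derivatives of the output at the initial time, viewed as functions of the derivatives of the input. The resources of interest are the number $n$ of neurons and the number $N$ of samples.

The approach is due to \citet{Sontag98}, who bounded the relevant pseudo-dimension by $3n^6+5n^3\log_2k$. \citet{HRS} turned it into a procedure for continuous signals and bounded its sup-norm risk. Besides terms due to discretization and Taylor truncation, their bound has an estimation error of order $\sqrt{k(n^6+n^3\log k)\log N/N}$ and an approximation error, whose dependence on $n$ they leave open. We determine how far these two terms can be improved. For inputs that start from zero, the right complexity in the estimation error is $n^2\log k$, and adding neurons helps until $n$ is roughly the square root of the number of partitions of $k$.

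The closest lower bounds we know concern linear systems. Building on \citet{DS96}, \citet{KOS} show that $n$-dimensional linear systems driven by combinations of $k$ basis inputs have VC dimension at least of order $n\log(k/n)$. We borrow the device of storing about $\log k$ bits in one parameter and reading them by interpolation. The new step is to address order $n^2$ such parameters through one scalar input. As for the width, universal approximation theorems \citep{FN93,HR20} concern trajectories and use nets that grow with the accuracy. Truncating the Chen--Fliess series \citep{Fliess} of a control-affine system matches its jets by a bilinear model with $2^{O(k)}$ states. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for matching $k$-jets.

Our upper bound on the width uses the rank reduction of \citet{Barvinok} and \citet{Pataki}; a similar count gives square-root widths for quadratic feedforward nets \citep{DuLee}. For the lower bound, we reduce double integrals of the input modulo a prime of order $\sqrt k$. They then take the form that \citet{AFS} describe for signature matrices of polynomial paths. We count products of their minors by the classical correspondence with Young tableaux \citep[Ch.~14]{MS05}.

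Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:results} states the results and what they leave open. Section~\ref{sec:lemmas} collects the technical lemmas, and the rest of Section~\ref{sec:proofs} proves the theorems.

\section{Problem formulation}\label{sec:problem}

Fix $T>0$ and an integer $k\ge2$. We write $\|\cdot\|_\infty$ for the sup norm on $[0,T]$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change.

A \textit{smooth system} $\sG$ is a model
\[
\dot x=f(x,u),\qquad y=h(x),\qquad x(0)=\xi,
\]
with scalar input and output, a state of any finite dimension, and $f,h$ of class $C^\infty$. For $a=(a_0,\dots,a_{k-1})\in\Reals^k$, let $y$ be the response, near $t=0$, to the input $u_a(t):=\sum_ja_jt^j$. The \textit{jet map} of $\sG$ is
\[
J_\sG(a,t):=\sum_{l=0}^ky^{(l)}(0)\frac{t^l}{l!}.
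\]
Each $y^{(l)}(0)$ is a polynomial in $a_1,\dots,a_{l-1}$ and in finitely many derivatives of $f$ at $(\xi,a_0)$ and of $h$ at $\xi$. A \textit{net} with $n$ neurons is a smooth system of the form
\begin{equation}\label{eq:net}
\dot x=\sigma(Ax+bu),\qquad y=c^\trn x,\qquad x(0)=\xi\in\Reals^n,
\end{equation}
where $\sigma=\tanh$ acts on each coordinate. Let $\cF_n$ be the set of all parameters $\theta=(A,b,c,\xi)$, and let $\cF_n(M)$ be the subset where $\|A\|,|b|,|c|,|\xi|\le M$. We write $J_\theta$ for the jet map. A net can always be padded with idle neurons.

The learning problem is that of \citet{HRS}. An i/o map $\sF:C([0,T])\to C([0,T])$ is observed on $N$ independent inputs, drawn from a law $\mu$ on a set $\cU$ of functions bounded by $R$. Let
\[
B_mu(t):=\sum_{i=0}^mu(iT/m)\binom mi(t/T)^i(1-t/T)^{m-i}
\]
be the Bernstein polynomial, and let $a(u)\in\Reals^k$ be the coefficient vector of $B_{k-1}u$. Thus $a(u)$ is an invertible linear function of $k$ samples of $u$, and $a_0(u)=u(0)$. With $t_j=jT/k$, the loss and the risk of a net are
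\[
g_\theta(u):=\max_{1\le j\le k}\big|J_\theta(a(u),t_j)-B_k\sF u(t_j)\big|,\qquad\bar\cL(\theta):=\Exp_\mu[g_\theta(u)].
\]
The two terms of \citet[Theorem~3.2]{HRS} that concern us are
\begin{equation}\label{eq:HRS}
\inf_{\theta\in\cF_n(M)}\bar\cL(\theta)+C\,\Gamma_0\sqrt{\frac{k(n^6+n^3\log_2k)\log N+\log(1/\delta)}{N}},
\end{equation}
where $1-\delta$ is the confidence and $\Gamma_0:=M(M+\sqrt nT)+\sup_{\|u\|_\infty\le R}\|\sF u\|_\infty$.

The analysis behind \eqref{eq:HRS} treats $g_\theta$ as bounded by $\Gamma_0$. That bound holds for the distance between the outputs themselves, but a Taylor polynomial need not obey it. We therefore impose it by truncation, and set
\[
\bar\cL_\Gamma(\theta):=\Exp_\mu[\min\{g_\theta(u),\Gamma\}],\qquad\Gamma\ge2.
\]
For $\Gamma\ge\Gamma_0$, this costs nothing in the passage to the sup-norm risk. If the distance between the outputs is at most $g_\theta(u)$ plus a nonnegative remainder, then it is also at most $\min\{g_\theta(u),\Gamma\}$ plus that remainder.

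Our sharp results use the following normalization. It does not restrict the initial state.

\begin{assumption}\label{as:zero}
Every $u\in\cU$ satisfies $u(0)=0$.
\end{assumption}

We write $J^\circ_\sG$ for the restriction of $J_\sG$ to $a_0=0$. Exact matching requires some such restriction, since for a net $y'(0)$ is a bounded function of $a_0$. Lower bounds proved under Assumption~\ref{as:zero} apply to the general problem as well. Theorem~\ref{thm:general} gives upper bounds without it.

\section{The limits of jet matching}\label{sec:results}

\paragraph{The number of neurons.} Let $\cV_k$ be the set of the maps $J^\circ_\sG$ over all smooth systems $\sG$. Let $n_k$ be the least $n$ for which $\{J_\theta^\circ:\theta\in\cF_n\}=\cV_k$.

\begin{theorem}\label{thm:width}
The set $\cV_k$ is a vector space of dimension $D_k=\exp((\pi\sqrt{2/3}+o(1))\sqrt k)$, and $\sqrt{D_k}-2<n_k\le6k^3\sqrt{D_k}$. Consequently,
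\[
n_k=\exp\Big(\Big(\frac\pi{\sqrt6}+o(1)\Big)\sqrt k\Big)\qquad\text{as }k\to\infty.
\]
If $n\le\sqrt{D_k}-2$, then the closure of $\{J^\circ_\theta:\theta\in\cF_n\}$ has measure zero in $\cV_k$, and it misses $J^\circ_{\theta'}$ for almost every $\theta'\in\cF_{n_k}$.
\end{theorem}

The upper bound gives exact matching, whatever the state dimension of the target. The lower bound applies even to matching in the limit, and to target nets with arbitrarily small weights. The proof also shows that, for fixed $\eta>0$ and large $k$, polynomial control-affine systems with at most $k$ states already require $\exp((\pi/\sqrt6-\eta)\sqrt k)$ neurons.

\paragraph{The approximation error.} Put $\bar\cL^*_n:=\inf_{\theta\in\cF_n}\bar\cL(\theta)$. This is a lower bound on the first term of \eqref{eq:HRS} for every $M$, and it is the limit of that term as $M\to\infty$.

\begin{theorem}\label{thm:approx}
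Under Assumption~\ref{as:zero}, $\bar\cL^*_n=\bar\cL^*_{n_k}$ for all $n\ge n_k$. Conversely, fix $\eta\in(0,\frac12]$. For every sufficiently large $k$, there are a continuous causal i/o map $\sF$ and a law $\mu$ satisfying Assumption~\ref{as:zero} such that
\[
\bar\cL_n^*\ge1-\eta\quad\text{for all }n\le e^{(\pi/\sqrt6-\eta)\sqrt k},\qquad\text{while}\qquad\bar\cL^*_{n_k}=0.
\]
The inputs and outputs are bounded by $1$, with Lipschitz constants $1$ and $1/(\eta T)$, respectively.
\end{theorem}

The zero net has risk at most $1$ in this example. Almost all of the improvement therefore takes place at widths with the critical exponent.

\paragraph{The estimation error.} Let $d(n,k)$ be the pseudo-dimension of the class $\{a\mapsto J^\circ_\theta(a,T):\theta\in\cF_n\}$, that is, the VC dimension of its subgraphs.

\begin{theorem}\label{thm:pdim}
For all $n\ge1$ and $k\ge2$,
\begin{equation}\label{eq:pdim1}
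\min\Big\{\Big\lfloor\frac{n^2}{36k^6}\Big\rfloor,\frac{D_k}{k+1}\Big\}\le d(n,k)\le\min\{Cn^2\log k,\,D_k\}.
\end{equation}
If $k\ge C\log^2(2n)$, then also
\begin{equation}\label{eq:pdim2}
d(n,k)\ge c_0\,n^2\log\frac k{\log^2(2n)}.
\end{equation}
\end{theorem}

For fixed $\eta>0$ and large $k$, the pseudo-dimension thus has exact order $n^2\log k$ whenever $\log n\le k^{1/2-\eta}$. Uniformly over all $n$, it equals $\min\{n^2\log k,e^{\pi\sqrt{2k/3}}\}^{1+o(1)}$ as $k\to\infty$. A lower bound on the pseudo-dimension does not by itself limit learning, so we prove the statistical statement separately.

\begin{theorem}\label{thm:est}
\textup{(a)} Let Assumption~\ref{as:zero} hold, and let $\hat\theta$ minimize the empirical version of $\bar\cL_\Gamma$ over $\cF_n(M)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:est}
\bar\cL_\Gamma(\hat\theta)-\inf_{\cF_n(M)}\bar\cL_\Gamma\le C\,\Gamma\sqrt{\frac{n^2\log k+\log(1/\delta)}N}.
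\end{equation}
\textup{(b)} Let $k\ge C\log^2(2n)$, and let $M$ be sufficiently large in terms of $n,k,N,T$. For every $\Gamma\ge2$, there are an i/o map $\sF$ with outputs bounded by $\Gamma/2$ and a finite set $\cU$ satisfying Assumption~\ref{as:zero} with the following property. For every learning rule $\hat\theta$ with values in $\cF_n(M)$, some law $\mu$ on $\cU$ gives
\[
\Exp[\bar\cL_\Gamma(\hat\theta)]-\inf_{\cF_n(M)}\bar\cL_\Gamma\ge c_0\,\Gamma\min\bigg\{1,\sqrt{\frac{n^2\log(k/\log^2(2n))}N}\bigg\}.
\]
The same lower bound holds with $\bar\cL$ in place of $\bar\cL_\Gamma$.
\end{theorem}

Taking $\Gamma=2M(M+\sqrt nT)$ in (b) gives $\Gamma\ge\Gamma_0$. The lower bound therefore holds with the full prefactor of \eqref{eq:HRS}.

\paragraph{General inputs.} When $u(0)$ varies, bounds on the weights and the inputs can take the place of Assumption~\ref{as:zero}.

\begin{theorem}\label{thm:general}
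Let $\Lambda:=2+M+R+T$, and drop Assumption~\ref{as:zero}.

\textup{(a)} The bound \eqref{eq:est} holds with $\log(k\Lambda)$ in place of $\log k$.

\textup{(b)} Let $\gamma\in(0,1)$. For every $n$ and every $\theta\in\cF_n(M)$, there is a net $\theta'$ with at most $(k\Lambda\log(e/\gamma))^Ce^{\pi\sqrt{k/6}}$ neurons such that $\|J_\theta(a(u),\cdot)-J_{\theta'}(a(u),\cdot)\|_\infty\le\gamma$ whenever $\|u\|_\infty\le R$.
\end{theorem}

These results concern the jet criterion, and they are not lower bounds on the sup-norm risk of other procedures. The nets we construct may have large weights, and we do not determine the trade-off between $n$ and a prescribed $M$. It also remains open whether the pseudo-dimension is $O(n^2\log k)$ when $u(0)$ and the weights are both unrestricted. In that case it lies between \eqref{eq:pdim2} and the bound of \citet{Sontag98}.

\section{Proofs}\label{sec:proofs}

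\subsection{Technical lemmas}\label{sec:lemmas}

We write $\int\phi$ for the function $t\mapsto\int_0^t\phi(s)\,ds$. For words $w$ whose letters are nonnegative integers, define polynomials $E_w(a,t)$ by $E_\emptyset=1$ and $E_{wj}=\int E_wu_a^j$. Let $\cE_{k,r}$ be the span, modulo $t^{k+1}$, of the $E_w$ with length $|w|\le k$ and letters at most $r$. The first lemma is a form of the Chen--Fliess expansion.

\begin{lemma}\label{lm:CF}
If $f$ is a polynomial of degree at most $r$ in $u$, then $J_\sG\in\cE_{k,r}$. The set $\cV_k$ is the restriction of $\cE_{k,k-1}$ to $a_0=0$. It contains $t$ and is closed under multiplication modulo $t^{k+1}$. Every monomial $a_{i_1}\cdots a_{i_s}t^l$ occurring in these spaces has $i_1+\dots+i_s\le k-1$, and
\[
D_k\le k(k+1)e^{\pi\sqrt{2k/3}},\qquad\dim\cE_{k,r}\le(rk+1)k(k+1)e^{\pi\sqrt{2k/3}}.
\]
\end{lemma}

\begin{proof}
If $f=\sum_{j\le r}f_j(x)u^j$, then every smooth function $\varphi$ satisfies
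\[
\varphi(x(t))=\varphi(\xi)+\sum_{j\le r}\int_0^t(f_j\cdot\nabla\varphi)(x(s))\,u_a(s)^j\,ds.
\]
Starting from $\varphi=h$ and iterating gives $y=\sum_{|w|\le k}c_wE_w+O(t^{k+1})$, with constants $c_w$ independent of $a$. For a general $f$ and $a_0=0$, take $r=k-1$ and let the $f_j$ be the Taylor coefficients of $f$ in $u$. Since $u_a=O(t)$, the displayed identity holds up to $O(t^{k+1})$, and the same expansion follows. Conversely, $E_w$ is the output of a chain of integrators, $E_0=t$, and linear combinations and products of outputs are outputs of parallel connections.

A monomial of $E_w$ has $l=|w|+i_1+\dots+i_s$ and $s\le r|w|$, which gives the bound on the indices. The monomials in $a_1,a_2,\dots$ with index sum $j$ correspond to the partitions of $j$. There are at most $e^{\pi\sqrt{2j/3}}$ of these \citep[Theorem~14.5]{Apostol}. Finally, there are $k$ choices of $j$, $k+1$ powers of $t$, and at most $rk+1$ powers of $a_0$.
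\end{proof}

The next lemma is the polynomial representation of \citet{Sontag98}, specialized to $a_0=0$.

\begin{lemma}\label{lm:param}
For fixed $(a,t)$, the value $J_\theta^\circ(a,t)$ is a polynomial of degree at most $3k$ in the $n^2+3n+1$ entries of $A$, $b$, $c$, $\sigma(A\xi)$ and $c^\trn\xi$.
\end{lemma}

\begin{proof}
The vector $s=\sigma(Ax+bu)$ satisfies $s(0)=\sigma(A\xi)$ and
\begin{equation}\label{eq:s}
\dot s_i=(1-s_i^2)(As+b\dot u)_i,\qquad\dot y=c^\trn s.
\end{equation}
Each further differentiation of $\dot y$ raises its degree in $(A,b,c,s)$ by at most $3$.
\end{proof}

A \textit{product system} of size $m$ and degree $r$ has the form
\[
\dot z_i=\ell_i(z,u)\,\tilde\ell_i(z,u)^{r_i},\qquad z_i(0)=0,\qquad1\le i\le m,
\]
where $\ell_i,\tilde\ell_i$ are affine, $r_i\in\{0,\dots,r\}$, and the output is affine in $z$. A net is \textit{standard} if its last neuron has no incoming weights and starts at $1$, and all other neurons start at $0$. The last column of $A$ then acts as a bias. Simulating products by finite differences of sigmoids is a familiar device; see, e.g., \citet{KS97}.

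\begin{lemma}\label{lm:sim}
The jet map of a product system of size $m$ and degree $r$ is a limit of jet maps of standard nets with $2(r+1)m+1$ neurons, locally uniformly in $(a,t)$.
\end{lemma}

\begin{proof}
Choose $\beta\in\Reals$ at which no derivative of $\sigma$ vanishes; only countably many points are excluded. For $0\le l\le r$ and $\tau>0$, let
\[
\Phi_{l,\tau}(v,\tilde v):=\frac1{\tau^{l+1}\sigma^{(l+1)}(\beta)}\sum_{i=0}^1\sum_{j=0}^l(-1)^{l+1-i-j}\binom lj\sigma\big(\beta+\tau(iv+j\tilde v)\big).
\]
This equals $v\tilde v^l/\sigma^{(l+1)}(\beta)$ times the average of $\sigma^{(l+1)}(\beta+\tau s_0v+\tau(s_1+\dots+s_l)\tilde v)$ over $s\in[0,1]^{l+1}$. As $\tau\to0$, it therefore converges to $v\tilde v^l$ locally uniformly, with all derivatives. Hence the jet map of the system $\dot z_i=\Phi_{r_i,\tau}(\ell_i,\tilde\ell_i)$ converges to the given one. To write this system as a net, assign to each of its $\sigma$-terms a neuron that integrates that term. Each $z_i$ is then a linear combination of neurons, and the constant neuron supplies all constant terms.
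\end{proof}

\begin{lemma}\label{lm:compress}
Let $L$ be a linear map of rank $D\ge1$ on $\cE_{k,r}$, and let $\phi\in\cE_{k,r}$. There is a product system $\sG$ of degree $r$ and size at most $k(r+1)\sqrt{2D}$ with $J_\sG\in\cE_{k,r}$ and $LJ_\sG=L\phi$.
\end{lemma}

\begin{proof}
Consider layered systems, with vector states $z_1,\dots,z_k$ that start at zero:
\[
z_0=1,\qquad\dot z_l=\sum_{j=0}^ru^jK_{lj}z_{l-1}\quad(1\le l\le k),\qquad y=\sum_{l=0}^kq_l^\trn z_l.
\]
Their jet maps lie in $\cE_{k,r}$. Taking $z_l=(E_w)_{|w|=l}$ gives one with jet map $\phi$.

Fix $l\ge1$ and replace every $K_{lj}$ by $XK_{lj}$, where $X$ is a symmetric matrix. This replaces $z_l$ by $Xz_l$. The later layers are linear in $z_l$, so the jet map is affine in $X$. The requirement that its image under $L$ equal $L\phi$ is thus a system of $D$ affine equations in $X$, and $X=I$ is a solution.

Take a positive semidefinite solution $X=UU^\trn$ of least rank $\rho$, where $U$ has $\rho$ columns. The argument of \citet{Barvinok} and \citet{Pataki} shows that $\rho(\rho+1)/2\le D$. Indeed, otherwise $UYU^\trn$ solves the homogeneous equations for some symmetric $Y\ne0$. For a suitable real $s$, the matrix $I+sY$ is positive semidefinite and singular, and $U(I+sY)U^\trn$ is a solution of smaller rank.

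Now replace the original $K_{lj}$, $K_{l+1,j}$ (if $l<k$) and $q_l$ by $U^\trn K_{lj}$, $K_{l+1,j}U$ and $U^\trn q_l$. The output is that of the system modified by $X$. Layer $l$ has dimension $\rho\le\sqrt{2D}$, and the other dimensions are unchanged. Do this for $l=1,\dots,k$ in turn. Finally, split each scalar state into $r+1$ summands, one for each power of $u$. The result is a product system of the stated size.
\end{proof}

\begin{lemma}\label{lm:exact}
Let $L$ be a linear map of rank $D\ge1$ on $\cV_k$. Every point of $L(\cV_k)$ equals $LJ^\circ_\theta$ for some net with at most $6k^3\sqrt D$ neurons.
\end{lemma}

\begin{proof}
Let $n=2k\lfloor k^2\sqrt{2D}\rfloor+1$, and let $Z$ be the set of values $LJ^\circ_\theta$ over standard nets with $n$ neurons. By Lemmas~\ref{lm:CF}, \ref{lm:sim} and~\ref{lm:compress} with $r=k-1$, the set $Z$ is dense in $L(\cV_k)$.

For a standard net, $s_n\equiv0$ in \eqref{eq:s} and $c^\trn\xi=c_n$. The last column of $A$ therefore affects $J^\circ_\theta$ only through $(s_1(0),\dots,s_{n-1}(0))$, which ranges freely over $(-1,1)^{n-1}$. Thus $Z$ is a polynomial image of a product of intervals, so it is semialgebraic. A dense semialgebraic subset of a vector space contains a dense open set \citep[Sections~2.2 and~2.8]{BCR}. It follows that $Z$ meets $v-Z$ for every $v\in L(\cV_k)$, so $v\in Z+Z$. Two nets in parallel realize $v$, with $2n\le4\sqrt2k^3\sqrt D+2\le6k^3\sqrt D$ neurons.
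\end{proof}

The next two lemmas supply sets of inputs on which the jets can be prescribed.

\begin{lemma}\label{lm:interp}
Let $2\le k'\le k$. Every neighborhood of $0$ in $\{a\in\Reals^k:a_0=0\}$ contains points $a^1,\dots,a^d$, with $d\ge D_{k'}/(k'+1)$, that have the following property. For any polynomials $z_1(t),\dots,z_d(t)$ of degree at most $k$ that are divisible by $t^{k'}$, some $\phi\in\cV_k$ satisfies $\phi(a^i,\cdot)=z_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\cG$ be the space of polynomials $P(a)$ with $Pt^{k'}\in\cV_{k'}$, and let $d=\dim\cG$. If an element of $\cV_{k'}$ has the form $Pt^l+O(t^{l+1})$ with $l\le k'$, then multiplication by $t^{k'-l}$ shows that $P\in\cG$. Filtering $\cV_{k'}$ by the order of vanishing in $t$ gives $D_{k'}\le(k'+1)d$.

No nonzero polynomial vanishes on the whole neighborhood. We can therefore choose points in it for which $P\mapsto(P(a^i))_{i\le d}$ maps $\cG$ onto $\Reals^d$. Let $P\in\cG$ and $k'\le l\le k$. Multiplying the output of a system with $k'$-jet $Pt^{k'}$ by $t^{l-k'}$ gives an element $Pt^l+O(t^{l+1})$ of $\cV_k$. With these elements we prescribe the coefficients of $t^{k'},\dots,t^k$ at the points $a^i$, one power after another.
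\end{proof}

\begin{lemma}\label{lm:shatter}
Let $k\ge C\log^2(2n)$. There is an integer $d\ge c_0n^2\log(k/\log^2(2n))$ with the following property. For every $\eta>0$, there are vectors $a^i,v^i\in\Reals^k$ with $a^i_0=v^i_0=0$ $(1\le i\le d)$ and nets $\theta_\eps\in\cF_n$ $(\eps\in\{\pm1\}^d)$ such that
\begin{equation}\label{eq:shatter}
\sup_{t\in[0,T]}\big|J_{\theta_\eps}(a^i+\kappa v^i,t)-\kappa\eps_i(t/T)^k\big|\le\kappa\eta\qquad\text{for all }i,\ \eps\text{ and }\kappa\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $n\ge98$. Put $h=\lfloor\log_2(n/49)\rfloor$, $s=\lfloor\log_2(k/(18h^2))\rfloor$, $K=2^s$ and $d=4^hs$. If $C$ is large, then $s\ge1$ and $d$ has the required size. We use inputs
\[
u(t)=\sum_{j=1}^{2h}a_jt^j+v(t),
\]
where $a\in\{0,1\}^{2h}$ is an \textit{address} and all terms of the polynomial $v$ have degrees in $[k/2,k-1]$. We build a product system of degree $1$ that looks up a number $\vartheta(a)$ in a table and evaluates at $\vartheta(a)$ a polynomial encoded in $v$.

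\textit{Reading the address.} Use $6h$ states for $t,t^2,\dots,t^{6h}$. Let $\phi_1=u$ and
\[
\phi_{j+1}=\int t\phi_j-(3j-1)\iint\phi_j,\qquad1\le j\le2h,
\]
which takes $6h$ more states. Step $j$ sends $t^l$ to $\frac{l-3j+2}{(l+1)(l+2)}t^{l+2}$. Writing $u=\sum_iu_it^i$, we obtain by induction
\[
\phi_j=\sum_{i\ge j}\omega_{ij}u_it^{i+2j-2}
\]
with constants $\omega_{ij}>0$. In particular, $\phi_j=\omega_{jj}a_jt^{3j-2}+O(t^{3j-1})$ for $j\le2h$, while $\phi_{2h+1}$ depends only on $v$.

\textit{The table.} Start from the constant $1$. For $j=1,\dots,h$ in turn, apply $\varphi\mapsto\int\varphi\,\phi_j$ if $j\in S$, and $\varphi\mapsto\int\varphi\,t^{3j-2}$ otherwise. Call the result $\varphi_S$. A binary tree with fewer than $2^{h+1}$ states produces $\varphi_S$ for all $S\subset\{1,\dots,h\}$. A second tree produces the analogous signals $\tilde\varphi_{S'}$ for $S'\subset\{h+1,\dots,2h\}$. With $2^h$ further states, form
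\[
\Theta=\sum_S\int\Big(\varphi_S\sum_{S'}c_{SS'}\tilde\varphi_{S'}\Big)=\vartheta(a)t^{m-1}+O(t^m),\qquad m=2+\sum_{j=1}^{2h}(3j-1)=6h^2+h+2.
\]
Here $\vartheta$ is a multilinear polynomial, and the coefficient of $\prod_{j\in S\cup S'}a_j$ is a fixed positive multiple of $c_{SS'}$. So $\vartheta$ can be any function on $\{0,1\}^{2h}$.

\textit{The query.} For $\lambda\ge1$, let $z=1+\int\lambda\Theta z=\exp(\lambda\int\Theta)$, and let the output be $y=\int z\,\phi_{2h+1}$. The system has at most $12h+5\cdot2^h+2\le12\cdot2^h$ states. Given real numbers $w_0,\dots,w_{K-1}$, choose $v$ so that
\[
\phi_{2h+1}=\sum_{l<K}w_l\lambda^{-l}t^{k-1-lm}.
\]
The degrees in $v$ are $k-1-lm-4h\ge k-Km\ge k/2$, because $4h+1\le m\le9h^2$. As $\lambda\to\infty$, the coefficients of $v$ stay bounded, and hence so do those of $\Theta$. The product of $(\lambda\int\Theta)^{l'}/l'!$ with the $l$th term of $\phi_{2h+1}$ is divisible by $t^{k-1+(l'-l)m}$ and has coefficients $O(\lambda^{l'-l})$. If $l'>l$, it does not affect the $k$-jet of $y$. If $l'<l$, it tends to zero. The $k$-jet of $y$ therefore tends to
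\[
\frac{t^k}k\sum_{l<K}\frac{w_l}{l!\,m^l}\vartheta(a)^l=P(\vartheta(a))\,(t/T)^k,
\]
where the choice of the $w_l$ makes $P$ any desired polynomial of degree less than $K$.

\textit{Shattering.} For $1\le j\le s$, choose $P_j$ whose value at each $x\in\{0,\dots,K-1\}$ is $+1$ or $-1$ according to the $j$th bit of $x$. Let $i$ run over the $d$ pairs $(a,j)$, and let $a^i,v^i$ be the coefficient vectors of the two parts of the corresponding input. Given $\eps$, store the $s$ signs that belong to address $a$ in the bits of $\vartheta(a)$. Fix $\lambda$ so large that, for all $i$ and $\eps$, the jet at $a^i+v^i$ is within $\eta/4$ of $\eps_i(t/T)^k$. The jet at $a^i$ is zero. Lemma~\ref{lm:sim} gives nets with $48\cdot2^h+1\le n$ neurons that reproduce these finitely many jets within $\eta/4$.

By Lemma~\ref{lm:CF}, a monomial of $J^\circ_\theta$ contains at most one factor with index at least $k/2$. Hence $J_{\theta_\eps}(a^i+\kappa v^i,t)$ is affine in $\kappa$. The error in \eqref{eq:shatter} is therefore at most $\kappa\eta/2+(\kappa-1)\eta/4$.

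\textit{Small nets.} If $n<98$, take $d=s=\lfloor\log_2(k/2)\rfloor$, $K=2^s$, and no address. The system $\dot y=\lambda\vartheta y+u$, $y(0)=0$, is the limit as $\tau\to0$ of the one-neuron nets $\dot x=\sigma(\lambda\vartheta x+\tau u)$, $y=x/\tau$. Feed it the polynomial $v$ whose only nonzero derivatives at $0$ are $v^{(k-1-l)}(0)=w_l\lambda^{-l}$ for $l<K$. Then $y^{(k)}(0)=\sum_lw_l\vartheta^l$, and the lower derivatives are $O(1/\lambda)$. We finish as before.
\end{proof}

\begin{lemma}\label{lm:poly}
Let $\Lambda=2+M+R+T$ and $\gamma\in(0,1)$. There is a real polynomial $\tilde\sigma$ of degree $r\le(k\Lambda\log(e/\gamma))^C$ with the following property. For all $n$, all $\theta\in\cF_n(M)$ and all $\|u\|_\infty\le R$, replacing $\sigma$ by $\tilde\sigma$ in \eqref{eq:net} changes $J_\theta(a(u),\cdot)$ by at most $\gamma$ in sup norm.
\end{lemma}

\begin{proof}
Let $\Omega=\{\zeta\in\mathbb C:|\mathrm{Re}\,\zeta|\le3\Lambda^2,\ |\mathrm{Im}\,\zeta|\le\frac12\}$. Consider the ellipses with foci $\pm6\Lambda^2$ and semiminor axes $\frac34$ and $1$. The first encloses $\Omega$. Inside the second, $\sigma(\zeta)/\zeta$ is holomorphic and bounded by an absolute constant. The $j$th term of its Chebyshev series on $[-6\Lambda^2,6\Lambda^2]$ is therefore at most $Ce^{-c_0j/\Lambda^2}$ in modulus on $\Omega$ \citep[Theorem~8.1]{Trefethen}. For $\tau\in(0,1)$, truncating the series gives $\tilde\sigma$ of degree at most $C\Lambda^2\log(\Lambda/\tau)$ with $|\tilde\sigma(\zeta)-\sigma(\zeta)|\le\tau|\zeta|$ on $\Omega$. On $\Omega$ we also have $|\sigma'|\le2$, so both activations are at most $3|\zeta|$ in modulus.

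Let $U=B_{k-1}u$. For complex $|t|\le T/k$ we have $|U(t)|\le R(1+2|t|/T)^{k-1}\le e^2R$. The Schwarz lemma then gives $|U(t)-U(0)|\le9Rk|t|/T$. Put $\varrho=T/(100k\Lambda^4)$, and follow the solution for either activation along a ray in the disc $|t|\le\varrho$. The vector $\zeta=Ax+bU$ starts at a real point of norm at most $2\Lambda^2$. As long as $|\zeta(t)-\zeta(0)|\le\frac12$, its coordinates lie in $\Omega$ and $|\dot x|\le9\Lambda^2$. This in turn gives
\[
|\zeta(t)-\zeta(0)|\le9\Lambda^3\varrho+9\Lambda^2k\varrho/T<\tfrac12.
\]
So both solutions $x,\tilde x$ are holomorphic on the disc and obey these bounds there. They satisfy $|\dot x-\dot{\tilde x}|\le2\Lambda|x-\tilde x|+3\Lambda^2\tau$. By Gr\"onwall's inequality, the outputs differ by at most $3\Lambda^3\varrho\,e^{2\Lambda\varrho}\tau\le\tau$ on the disc. By Cauchy's estimates, their $k$-jets differ on $[0,T]$ by at most $2\tau(100k\Lambda^4)^k$. Choose $\tau$ to make this equal to $\gamma$.
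\end{proof}

We also use two known results. Part (a) below is due to \citet{GJ95}. Part (b) combines the covering bound of \citet{Haussler} with the entropy integral and the bounded differences inequality; see \citet[Ch.~3]{GN16}.

\begin{lemma}\label{lm:known}
\textup{(a)} Consider a class of sets indexed by $W$ real parameters. Suppose membership of a point is decided by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\Delta$ in the parameters. Then the VC dimension is at most $2W\log_2(8e\Delta s)$.

\textup{(b)} For a class of $[0,1]$-valued functions, let $H(\gamma)\ge1$ bound the logarithm of the $L^2(\nu)$ covering number at radius $\gamma$ for all probability measures $\nu$. Put $I=\int_0^1\sqrt{H(\gamma)}\,d\gamma$. The Rademacher average on any $N$ points is at most $CI/\sqrt N$. With probability at least $1-\delta$, empirical risk minimization has excess risk at most $C(I+\sqrt{\log(1/\delta)})/\sqrt N$. If the pseudo-dimension is at most $d\ge1$, one may take $H(\gamma)=Cd\log(e/\gamma)$, so that $I\le C\sqrt d$.
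\end{lemma}

\subsection{Proof of Theorem~\ref{thm:width}}

Lemma~\ref{lm:CF} shows that $\cV_k$ is a vector space and gives the upper bound on $D_k$. Lemma~\ref{lm:exact}, with $L$ the identity, gives $n_k\le6k^3\sqrt{D_k}$.

Let $n\le\sqrt{D_k}-2$, and choose $D_k$ point evaluations as coordinates on $\cV_k$. By Lemma~\ref{lm:param}, the coordinates of $J_\theta^\circ$ are polynomials in $n^2+3n+1<D_k$ quantities, so they are algebraically dependent. Hence some nonzero polynomial $\Pi$ on $\cV_k$ vanishes on $\{J^\circ_\theta:\theta\in\cF_n\}$ and on its closure. This closure is a null set, and $n<n_k$. On $\cF_{n_k}$, the function $\theta'\mapsto\Pi(J^\circ_{\theta'})$ is real analytic and not identically zero, so it is nonzero almost everywhere.

It remains to prove that
\begin{equation}\label{eq:goal}
\liminf_{k\to\infty}k^{-1/2}\log D_k\ge\pi\sqrt{2/3}.
\end{equation}
Counting monomials does not suffice, because their coefficients cannot be chosen freely. For example, $a_1t^2$ and $a_2t^3$ occur only in $E_1=\int u_a$, and so always in the same ratio. We construct a large family in $\cV_k$ and prove its linear independence modulo a prime.

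Fix $q\ge1$ and numbers $\rho_1\ge\dots\ge\rho_q>0$, and put $W=\sum_{\alpha\le q}\alpha\rho_\alpha$. Let $p$ be the largest prime with $p^2W\le k$. By the prime number theorem, $p\sim\sqrt{k/W}$. We take $k$ so large that $p>2q+2$ and $qp\le k$. Set $a_j=0$ for $j\ge qp$, which can only lower the dimension.

\paragraph{Reduction modulo $p$.} Let $m=(p-1)/2$. For $1\le i\le m<j\le2m$, define
\[
Q_{ij}:=p^2\int\Big(t^{j-1}u_a\int t^{i-1}u_a\Big)=\sum_{1\le r,s<qp}\frac{p^2\,a_ra_s\,t^{i+j+r+s}}{(i+r)(i+j+r+s)}.
\]
Every polynomial in the $Q_{ij}$ is the output of a smooth system, so its truncation lies in $\cV_k$. Both factors in the denominator are less than $2(q+1)p<p^2$. Hence the coefficients of $Q_{ij}$, in lowest terms, have denominators prime to $p$, and can be reduced modulo $p$.

A term survives the reduction exactly when both factors are divisible by $p$. This means that $i+r=\alpha p$ and $j+s=\beta p$ with $1\le\alpha,\beta\le q$. The quantities $X_{i\alpha}:=a_{\alpha p-i}$, for $1\le i<p$ and $1\le\alpha\le q$, are distinct variables, and
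\[
Q_{ij}\equiv\sum_{\alpha,\beta=1}^qX_{i\alpha}G_{\alpha\beta}X_{j\beta}\,t^{(\alpha+\beta)p}\pmod p,\qquad G_{\alpha\beta}:=\frac1{\alpha(\alpha+\beta)}.
\]
Write $[l]=\{1,\dots,l\}$. For $l\le q$, Cauchy's determinant formula gives
\[
\det G_{[l],[l]}=\frac{\prod_{\alpha<\beta\le l}(\beta-\alpha)^2}{l!\prod_{\alpha,\beta\le l}(\alpha+\beta)}.
\]
This is nonzero modulo $p$, because $2q<p$. Let $I$ and $I'$ be sets of $l\le q$ rows and columns of $Q$. By the Cauchy--Binet formula, the lowest-order term in $t$ of $\det Q_{I,I'}$ modulo $p$ is
\begin{equation}\label{eq:minor}
\det G_{[l],[l]}\cdot\det X_{I,[l]}\cdot\det X_{I',[l]}\cdot t^{2p(1+\dots+l)}.
\end{equation}
Order monomials lexicographically, with $X_{11}>X_{12}>\dots>X_{21}>X_{22}>\cdots$. If $I=\{i_1<\dots<i_l\}$, then the leading monomial of $\det X_{I,[l]}$ is $X_{i_11}\cdots X_{i_ll}$.

\paragraph{Independent products of minors.} Let $\lambda_1\ge\dots\ge\lambda_q$ be positive integers. A \textit{tableau} of shape $\lambda$ is a left-justified array of integers with $\lambda_\alpha$ entries in row $\alpha$, weakly increasing along rows and strictly increasing down columns. Let $S$ and $S'$ be tableaux of shape $\lambda$ with entries in $[m]$ and $m+[m]$, respectively. Write $S^j$ for the set of entries in column $j$, and put
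\[
\Delta_{S,S'}:=\prod_{j=1}^{\lambda_1}\det Q_{S^j,S'^j},\qquad w:=2p\sum_{\alpha\le q}\alpha\lambda_\alpha.
\]
By \eqref{eq:minor}, the coefficient of $t^w$ in $\Delta_{S,S'}$ is nonzero modulo $p$, and the leading monomial of its reduction is
\[
\prod_{\alpha\le q}\ \prod_{j\le\lambda_\alpha}X_{S(\alpha,j),\alpha}\,X_{S'(\alpha,j),\alpha}.
\]
This monomial records the multiset of entries in each row, so it determines $(S,S')$. The coefficients of $t^w$ are therefore linearly independent modulo $p$. Some maximal minor of their coefficient matrix is then nonzero modulo $p$, and hence nonzero. So they are independent over $\Reals$. If $w\le k$, it follows that $D_k$ is at least the number of pairs $(S,S')$.

\paragraph{Counting tableaux.} Put $\ell=\lfloor\sqrt m\rfloor$, $H=\lfloor m/\ell\rfloor-q$, $\nu_\alpha=\lfloor\rho_\alpha\ell\rfloor$ and $\lambda_\alpha=H\nu_\alpha$. These are positive for large $k$, and $w\le2pH\ell W\le p^2W\le k$.

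The set $[m]$ contains $H+q$ consecutive blocks of length $\ell$. Fill row $\alpha$, in increasing order, with an arbitrary multiset of size $\nu_\alpha$ from each of the blocks $\alpha,\dots,\alpha+H-1$. The $j$th entry of row $\alpha$ lies in block $\alpha-1+\lceil j/\nu_\alpha\rceil$. This index increases strictly with $\alpha$, so every such filling is a tableau. The same construction applies to $S'$. Since $2H\ell\sim p$, Stirling's formula gives
\[
\log D_k\ge2H\sum_{\alpha\le q}\log\binom{\ell+\nu_\alpha-1}{\nu_\alpha}=(1+o(1))\,p\sum_{\alpha\le q}\Psi(\rho_\alpha),
\]
where $\Psi(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho$. The left side of \eqref{eq:goal} is thus at least $\sum_\alpha\Psi(\rho_\alpha)/\sqrt W$.

Take $\rho_\alpha=1/(e^{\tau\alpha}-1)$, and let first $q\to\infty$ and then $\tau\to0$. The sums become Riemann sums of decreasing integrable functions:
\[
\tau\sum_\alpha\Psi(\rho_\alpha)\to\int_0^\infty\Big(\frac x{e^x-1}-\log(1-e^{-x})\Big)dx=\frac{\pi^2}3,\qquad\tau^2W\to\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}6.
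\]
The ratio tends to $(\pi^2/3)/(\pi/\sqrt6)=\pi\sqrt{2/3}$. This proves \eqref{eq:goal} and the theorem.

Every linear combination of the $\Delta_{S,S'}$ is the output of a polynomial control-affine system with states $t$, $\int t^{i-1}u$ and $Q_{ij}$. There are $1+m+m^2\le p^2$ such states, and $p^2\le k$ once $W\ge1$. The algebraic dependence argument, applied to this subspace of $\cV_k$, proves the remark after the theorem.

\subsection{Proof of Theorem~\ref{thm:approx}}

The first assertion holds because $\bar\cL(\theta)$ depends on $\theta$ only through $J^\circ_\theta\in\cV_k$.

For the example, let $k'=\lfloor(1-\eta)k\rfloor$ and $\psi(t)=\max\{0,t-(1-\eta)T\}/(\eta T)$. Then $B_k\psi$ is divisible by $t^{k'}$, and $B_k\psi(T)=1$. Take points $a^1,\dots,a^d$ from Lemma~\ref{lm:interp}, and let $u^i$ be the polynomial of degree less than $k$ with $a(u^i)=a^i$. It vanishes at $0$. If the points are close enough to $0$, each $u^i$ is bounded by $1$ and is $1$-Lipschitz. Let $\mu$ be uniform on these inputs.

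The $u^i$ have distinct restrictions to $[0,T/2]$. For $\eps\in\{\pm1\}^d$, choose a continuous function $\chi:C([0,T/2])\to[-1,1]$ that takes the value $\eps_i$ at the restriction of $u^i$. Define $\sF u=\chi(u|_{[0,T/2]})\,\psi$. This map is continuous, and it is causal because $\psi$ vanishes on $[0,T/2]$. Lemma~\ref{lm:interp} with $z_i=\eps_iB_k\psi$ shows that $\bar\cL^*_{n_k}=0$ for every $\eps$.

Now let $n=\lfloor e^{(\pi/\sqrt6-\eta)\sqrt k}\rfloor$, and let $f_\theta(a)$ be the point of $[-1,1]$ nearest to $J^\circ_\theta(a,T)$. Then
\[
g_\theta(u^i)\ge|f_\theta(a^i)-\eps_i|=1-\eps_if_\theta(a^i).
\]
By Lemmas~\ref{lm:param} and~\ref{lm:known}(a), the class $\{f_\theta\}$ has pseudo-dimension at most $Cn^2\log k$. Averaging over uniform signs and using Lemma~\ref{lm:known}(b), we get
\[
\Exp_\eps[\bar\cL_n^*]\ge1-\Exp_\eps\Big[\sup_{\theta\in\cF_n}\frac1d\sum_{i=1}^d\eps_if_\theta(a^i)\Big]\ge1-C\sqrt{\frac{n^2\log k}d}.
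\]
Theorem~\ref{thm:width} gives $\sqrt d\ge\exp((\pi\sqrt{(1-\eta)/6}+o(1))\sqrt k)$. For $0<\eta\le\frac12$, we have $\pi\sqrt{(1-\eta)/6}>\pi/\sqrt6-\eta$, so the last term tends to zero. For large $k$, some $\eps$ therefore gives $\bar\cL^*_n\ge1-\eta$. The same bound follows for all smaller widths.

\subsection{Proof of Theorem~\ref{thm:pdim}}

The bound $Cn^2\log k$ is a direct application of Lemmas~\ref{lm:param} and~\ref{lm:known}(a). The bound $D_k$ holds because the class lies in a vector space of dimension at most $D_k$.

For the lower bound in \eqref{eq:pdim1}, take the $d$ points of Lemma~\ref{lm:interp} with $k'=k$, and let $D=\min\{\lfloor n^2/(36k^6)\rfloor,d\}$. We may assume $D\ge1$. The map $L\phi=(\phi(a^i,T))_{i\le D}$ sends $\cV_k$ onto $\Reals^D$, and $6k^3\sqrt D\le n$. By Lemma~\ref{lm:exact}, nets in $\cF_n$ take arbitrary values at these $D$ points. Finally, \eqref{eq:pdim2} follows from Lemma~\ref{lm:shatter} with $\kappa=1$ and $\eta=\frac12$.

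\subsection{Proof of Theorem~\ref{thm:est}}

\paragraph{The upper bound.} By Lemma~\ref{lm:param}, the subgraph of $\min\{g_\theta,\Gamma\}$ is described by $2k+1$ inequalities of degree at most $3k$ in $n^2+3n+1$ parameters. Lemma~\ref{lm:known}(a) bounds the pseudo-dimension by $Cn^2\log k$, and Lemma~\ref{lm:known}(b) gives \eqref{eq:est}.

\paragraph{The lower bound.} We use Assouad's method \citep[Ch.~2]{Tsybakov}. Take $d$ from Lemma~\ref{lm:shatter}, and lower it to $N$ if it exceeds $N$. Put $\alpha=\frac14\sqrt{d/N}$, and apply the lemma with $\eta=\alpha/4$. Let $M$ be so large that all the nets $\theta_\eps$ lie in $\cF_n(M)$. This choice does not depend on $\Gamma$.

Set $\kappa=\Gamma/2$. Choose $2d$ distinct continuous inputs $u^{i,\pm}$ with $a(u^{i,\pm})=a^i+\kappa v^i$. This is possible because $a(u)$ constrains only $k$ samples of $u$. Let $\psi(t)=\kappa\max\{0,kt/T-k+1\}$, so that $z:=B_k\psi=\kappa(t/T)^k$. Define $\sF u^{i,\pm}=\pm\psi$, and let $\sF u=0$ for all other inputs. Let $\mu_\eps$ give mass $(1\pm\alpha\eps_i)/(2d)$ to $u^{i,\pm}$.

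Consider the pseudometric $\rho(P,P')=\min\{\Gamma,\max_j|P(t_j)-P'(t_j)|\}$, for which $\rho(z,-z)=\Gamma$. Write $P^i_\theta=J_\theta(a^i+\kappa v^i,\cdot)$. Under $\mu_\eps$, the triangle inequality gives
\begin{align*}
\bar\cL_\Gamma(\theta)&=\frac1d\sum_{i=1}^d\Big[\frac{1+\alpha}2\rho(P^i_\theta,\eps_iz)+\frac{1-\alpha}2\rho(P^i_\theta,-\eps_iz)\Big]\\
&\ge\frac{1-\alpha}2\Gamma+\frac\alpha d\sum_{i=1}^d\rho(P^i_\theta,\eps_iz).
\end{align*}
On the other hand, \eqref{eq:shatter} gives $\bar\cL_\Gamma(\theta_\eps)\le\frac{1-\alpha}2\Gamma+\alpha\Gamma/8$.

Suppose $\eps$ and $\eps'$ differ only in coordinate $i$. The relative entropy between the two laws of the sample is
\[
\frac{N\alpha}d\log\frac{1+\alpha}{1-\alpha}\le\frac{4N\alpha^2}d=\frac14.
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence
\[
\Exp_{\mu_\eps}[\rho(P^i_{\hat\theta},\eps_iz)]+\Exp_{\mu_{\eps'}}[\rho(P^i_{\hat\theta},-\eps_iz)]\ge\Gamma/2.
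\]
Averaged over $\eps$, the expected excess risk is therefore at least $\alpha\Gamma/4-\alpha\Gamma/8=\frac\Gamma{32}\sqrt{d/N}$. Some $\eps$ attains at least this average. The argument is unchanged if the truncation is removed from $\rho$.

\subsection{Proof of Theorem~\ref{thm:general}}

(a) For $\gamma\in(0,1)$, take $\tilde\sigma$ of degree $r$ from Lemma~\ref{lm:poly}. With this activation, each time derivative of $c^\trn x$ raises its degree in $(A,b,c,x)$ by at most $2r$. The jet map thus has degree at most $2rk+2$ in the $n^2+3n$ entries of $\theta$. By Lemma~\ref{lm:known}(a), the corresponding truncated losses have pseudo-dimension at most $Cn^2\log(k\Lambda\log(e/\gamma))$. They are uniformly within $\gamma$ of the true truncated losses. For the class $\{\min\{g_\theta,\Gamma\}/\Gamma\}$, we may therefore take
\[
H(\gamma)=Cn^2\log\big(k\Lambda\log(e/\gamma)\big)\log(e/\gamma)
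\]
in Lemma~\ref{lm:known}(b). Then $I\le Cn\sqrt{\log(k\Lambda)}$, which gives the claim.

(b) Apply Lemma~\ref{lm:poly} with accuracy $\gamma/2$. The modified net is a polynomial of degree at most $r$ in $u$, so its jet map lies in $\cE_{k,r}$. By Lemma~\ref{lm:compress}, with $L$ the identity, it is the jet map of a product system of degree $r$ and size at most $k(r+1)\sqrt{2\dim\cE_{k,r}}$. Lemma~\ref{lm:sim} approximates this map within $\gamma/2$, uniformly on the bounded set $\{a(u):\|u\|_\infty\le R\}$. The approximating net has at most $2k(r+1)^2\sqrt{2\dim\cE_{k,r}}+1$ neurons. The bound on $\dim\cE_{k,r}$ in Lemma~\ref{lm:CF} completes the proof.

\end{document}
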